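# What Does It Cost to Learn a Halfspace in Valiant's Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model that Valiant defined in 1984, a learner sees only positive examples, may ask membership queries, and must output a hypothesis without a single false positive. Hanneke, Mehrotra, Velegkas, and Zampetakis recently showed that halfspaces in $\mathbb R^d$ are learnable in this model, using $\widetilde O(d^2/\varepsilon)$ examples, $\widetilde O(d^3\log(1/\varepsilon))$ queries, and exponential time. They asked for a polynomial-time algorithm and for the optimal sample and query complexities. We answer both questions.

First, we give a deterministic polynomial-time learner that uses $O((d+\log(1/\delta))/\varepsilon)$ positive examples. This is optimal, and it equals the sample complexity of PAC learning, where the learner sees both labels and may err on both sides. At constant confidence the learner asks $O(d\log d\cdot\log(1/\varepsilon))$ queries.

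Second, we show that the query complexity of sample-optimal learning is $\Theta(d\log(d/\varepsilon))$. Hence the total cost of learning a halfspace in Valiant's model is $\Theta(d/\varepsilon+d\log d)$. None of these sample or query bounds depends on a margin or on bit complexity.

## 1 Introduction

The model in Valiant's original paper [Val84] is more demanding than the PAC model that grew out of it. Hanneke, Mehrotra, Velegkas, and Zampetakis [HMVZ26] characterized it on finite domains and began its study on infinite ones. For halfspaces it reads as follows.

**Definition 1 (Learning Halfspaces in Valiant's Model).** Let $H^\star\subseteq\mathbb R^d$ be an unknown closed halfspace, and let $\mathcal D$ be an unknown distribution on $H^\star$. A learner draws $m$ examples from $\mathcal D$ and asks at most $q$ queries "is $x\in H^\star$?" at points of its choice. With probability at least $1-\delta$, it must output a set $H$ with
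$$H\subseteq H^\star\qquad\text{and}\qquad \mathcal D(H)\ge 1-\varepsilon .$$

Halfspaces show clearly what queries add to this model. Without queries they are not learnable for any $d\ge2$ [Nat87, HMVZ26]. With queries they are [HMVZ26], even though no finite number of queries identifies the boundary and much of $\mathcal D$ may lie on it. That learner enumerates up to $m^{d^2+1}$ simplices, and its sample and query bounds are far from the known lower bound $\Omega(d)$. Open Problems 3 and 4 of [HMVZ26] ask:

> *Can halfspaces be learned in Valiant's model in polynomial time, and how many examples and queries are needed?*

### 1.1 Our Results

Throughout, $d\ge2$, $\varepsilon\le1/16$, and $\delta\le1/2$. Both of our learners are deterministic and satisfy $H\subseteq H^\star$ on every run. Only the coverage guarantee can fail.

**Theorem 1.1 (Polynomial Time with Optimal Sample Complexity).** *Halfspaces are learnable in Valiant's model with*
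$$m=O\Big(\frac{d+\log(1/\delta)}{\varepsilon}\Big)\qquad\text{and}\qquad q=O\Big(\log d\cdot\Big(d\log\frac1\varepsilon+\log\frac1\delta\Big)\Big).$$
*Running the learner and evaluating its hypothesis take $\mathrm{poly}(m)$ real operations (arithmetic, comparison, rounding, logarithm, exponential). On rational inputs, both take polynomial time on a Turing machine.*

Without the restriction on time, the two logarithms in the query bound can be added instead of multiplied.

**Theorem 1.2 (Optimal Query Complexity).** *Halfspaces are learnable in Valiant's model with*
$$m=O\Big(\frac{d+\log(1/\delta)}{\varepsilon}\Big)\qquad\text{and}\qquad q=O\big((d+\log(1/\delta))\log m\big).$$

**Theorem 1.3 (Lower Bounds).** *Every learner, possibly randomized, satisfies the following.*

1. $m=\Omega((d+\log(1/\delta))/\varepsilon)$, *however large $q$ is.*
2. $q=\Omega(d\log(1/\varepsilon))$, *however large $m$ is.*
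3. *If $m\ge d$, then* $q\ge d\log(d^{3/2}/m)-O(d)$.

**Corollary 1.4 (The Cost of Learning a Halfspace).** *Let $2^{-d}\le\delta\le1/2$. The optimal sample complexity is $\Theta(d/\varepsilon)$. Among learners that use $O(d/\varepsilon)$ examples, or even $O(d^{5/4}/\varepsilon)$, the optimal query complexity is $\Theta(d\log(d/\varepsilon))$. The minimum of $m+q$ over all learners is $\Theta(d/\varepsilon+d\log d)$.*

For constant $\delta$, the bounds compare as follows.

| | Examples | Queries | Polynomial time |
|---|---|---|---|
| [HMVZ26] | $O(d^2\log d\cdot\log(1/\varepsilon)/\varepsilon)$ | $O(d^3\log^3d\cdot\log(1/\varepsilon))$ | no |
| Theorem 1.1 | $O(d/\varepsilon)$ | $O(d\log d\cdot\log(1/\varepsilon))$ | yes |
| Theorem 1.2 | $O(d/\varepsilon)$ | $O(d\log(d/\varepsilon))$ | no |

PAC learning of halfspaces takes $\Theta((d+\log(1/\delta))/\varepsilon)$ labeled examples [EHKV89, BHMZ20]. So, in the range of Corollary 1.4, the total cost in Valiant's model differs from the PAC cost only by a constant factor and an additive $d\log d$.

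### 1.2 Technical Overview

Write $H^\star=\{f\ge0\}$, with $f$ linear in homogeneous coordinates. One query compares the values of $f$ on two nonnegative combinations of examples. The ratios between these values can be arbitrarily large, so we cannot afford to estimate them all.

**Challenge I: Cancellation.** Expand a point as $x=\sum_jc_jb_j$ in a basis of examples. Approximate values of the $f(b_j)$ certify $f(x)\ge0$ only if the terms $c_jf(b_j)$ do not nearly cancel. A basis that avoids cancellation is a barycentric spanner of the vectors $x/f(x)$, which the learner does not know. We maintain such a spanner with an amortized constant number of binary searches per example (Sections 3.1 and 3.2).

**Challenge II: Too Many Parameters.** A certificate bounds all $\Theta(d^2)$ ratios $f(b_i)/f(b_j)$, so uniform convergence suggests that $d^2/\varepsilon$ examples are needed. We pass to the logarithms $u_j=\log f(b_j)$, on which each example imposes difference constraints. A version of Kruskal's algorithm finds a vector $a$ such that, along every constraint, $u-a$ varies by at most a polynomial multiple of the slack. We then sort the coordinates of $u-a$ and locate the at most $d$ gaps between them. The analysis uses three compression schemes of size $O(d)$: a maximum-volume basis, a minimum spanning forest, and the neighbors of the gaps (Section 3.3). These schemes depend on the target, and the learner never computes them.

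**Challenge III: The Cost of Binary Search.** On $n$ examples our method needs $O(d\log n)$ searches of $O(\log n)$ queries each. Fredman's technique makes a search cost $O(1)$ amortized queries, provided that there are few ways for all the searches to come out. Our searches depend on adaptively chosen bases, of which there are about $n^d$, so a direct count is too large. We show that the quantities being searched for are nearly determined by polynomially many rational functions of $f$ that involve no basis. This leaves $n^{O(d)}$ cases (Section 4.1).

### 1.3 Takeaways, Discussion, and Open Problems

For halfspaces, a nearly linear number of queries replaces all negative examples and removes all false positives, at no cost in sample complexity. Two questions remain.

**Open Problem 1.** Can the query bound of Theorem 1.2 be attained in polynomial time? At constant confidence, Theorem 1.1 is within a factor $O(\min\{\log d,\log(1/\varepsilon)\})$ of it.

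**Open Problem 2.** For constant $\varepsilon$, can a learner with $d^{3/2}$ or more examples use $o(d\log d)$ queries?

### 1.4 Related Work

**Halfspaces with queries.** The closest work is [HMVZ26]. It uses the point-location algorithm of Hopkins, Kane, Lovett, and Mahajan [HKLM20], which labels $n$ given points with $O(d\log^2d\cdot\log(n/\delta))$ queries. In Valiant's model the labels of the sample are already known, and the task is to certify unseen points. Braverman, Kol, Moran, and Saxena [BKMS21] construct $(d/\varepsilon)^{O(d)}$ one-sided approximations for the halfspaces on a known point set.

**Algorithms without margin assumptions.** Diakonikolas, Tzamos, and Kane [DTK23] PAC learn halfspaces in strongly polynomial time, with two-sided error and $\mathrm{poly}(d/\varepsilon)$ labeled examples. Like [HKLM20], they use Forster transforms, which we do not need.

**Techniques we borrow.** Barycentric spanners and their local search are due to Awerbuch and Kleinberg [AK08]. The bound for stable compression is from [BHMZ20]. Our uses of it parallel the sampling lemmas of Clarkson [Cla95] and of Karger, Klein, and Tarjan [KKT95]. Lemma 3.4 is the decomposition of Frank and Tardos [FT87]. Boosting on the uncovered examples appears in [HMVZ26]. Charging searches to the number of surviving cases is due to Fredman [Fre76], and we follow the formulation of Chan and Zheng [CZ22]. The lower bounds build on the arguments of [EHKV89, ER90, KMT93].

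## 2 Preliminaries

**Notation.** We identify $x\in\mathbb R^d$ with $(x,1)\in\mathbb R^{d+1}$, so that $H^\star=\{f\ge0\}$ for a linear functional $f$. The subroutines work with samples of size $n\ge d+1$. The words "polynomial" and "inverse polynomial" refer to $n^{C}$ and $n^{-C}$ for absolute constants $C$. Logarithms are base two unless stated otherwise.

### 2.1 Comparisons

Let $v,v'$ be nonzero nonnegative combinations of examples, and let $\theta>0$. Divide $v-\theta v'$ by its last coordinate and query the resulting point. The answer certifies one of
$$f(v)\ge\theta f(v')\qquad\text{or}\qquad f(v)\le\theta f(v').$$
We call this a *comparison*.

The last coordinate vanishes for one exceptional value of $\theta$. In that case we multiply $\theta$ by $1+n^{-C}$, with $C$ larger than every other exponent in use. All our inequalities leave room for this change, except those involving pairwise comparisons in Section 3.3. There we make sure that the exceptional case does not occur.

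**Remark 2.1 (Points on the Boundary).** For the upper bounds we may assume that $f(x)>0$ for every example $x$. Indeed, fix the sample. For all small $\xi>0$, the target $\{f+\xi\ge0\}$ answers any fixed finite set of queries as $H^\star$ does. So a deterministic learner has the same output on both targets. An output contained in all these larger halfspaces is contained in $H^\star$. The bound on the failure probability passes to the limit by Fatou's lemma.

### 2.2 Stable Compression

**Lemma 2.2 ([BHMZ20]).** *Let $K$ assign to each finite set $S$ a subset of size at most $r$, with $K(S')=K(S)$ whenever $K(S)\subseteq S'\subseteq S$. Let $\mathrm{cov}$ be a map with $S\subseteq\mathrm{cov}(K(S))$. For a sample $S$ of $n$ independent points, with probability at least $1-e^{-\lambda}$, the mass outside $\mathrm{cov}(K(S))$ is $O((r+\lambda)/n)$.*

*Proof.* Assume $n\ge2r$, and split the sample into $2r$ nearly equal blocks. Some union $S'$ of $r$ blocks contains $K(S)$. Then $\mathrm{cov}(K(S'))=\mathrm{cov}(K(S))$ contains the other blocks, which hold at least $n/4$ points. By a union bound, the missed mass exceeds $t$ with probability at most $4^re^{-tn/4}$. ∎

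The maps $K$ and $\mathrm{cov}$ may depend on $f$. For a first application, put $y_x=x/f(x)$. Let $K(S)\subseteq S$ be the basis of $\mathrm{span}(S)$ whose vectors $y_x$ span the largest volume. Here and below, ties are broken by a fixed order.

Say that $x$ is *dominated by $S$* if $y_x$ is a combination of $\{y_b:b\in K(S)\}$ with coefficients in $[-1,1]$. By Cramer's rule, every point of $S$ is dominated by $S$. Lemma 2.2 gives the following.

**Corollary 2.3.** *With probability at least $1-e^{-\lambda}$, the points not dominated by a sample of size $n$ have mass $O((d+\lambda)/n)$.*

### 2.3 Profiles and Spanners

Let $B=(b_1,\dots,b_k)$ be linearly independent examples, and put $w_j=f(b_j)$. The *profile* of a nonzero vector $x=\sum_jc_jb_j$ is
$$\nu_j(x)=\frac{c_jw_j}{\sum_l|c_l|w_l},\qquad j\in[k].$$
The learner knows the $c_j$ but not the $w_j$. An index $i$ is *heavy* for $x$ if $|\nu_i(x)|\ge1/Q$, where $Q=400n^2$.

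For an example $x$, let $\alpha_j(x)=c_jw_j/f(x)$. These are the coordinates of $y_x$ in the basis $(y_{b_j})$, and they sum to $1$. Hence $\|\alpha(x)\|_1\ge1$, and
$$\nu(x)=\frac{\alpha(x)}{\|\alpha(x)\|_1},\qquad\sum_j\nu_j(x)=\frac1{\|\alpha(x)\|_1}.\tag{1}$$
We call $B$ an *$R$-spanner* of $S$ if every $x\in S$ lies in $\mathrm{span}(B)$ and has $\|\alpha(x)\|_1\le R$.

## 3 Learning Halfspaces in Polynomial Time

In this section we prove Theorem 1.1. The subroutines are stated in a form that also serves for Theorem 1.2.

### 3.1 Measuring Profiles

We use two primitives. Each has a *direct implementation* with $O(\log n)$ comparisons.

- $\mathsf{Heavy}(x)$ returns a heavy index for $x$. Split the support of $c$ in half, compare the two sums of $|c_j|w_j|$, and recurse on the larger one. The final index has $|\nu_i(x)|\ge1/(3k)$.
- $\mathsf{Ratio}(x,i,j)$ assumes that $|\nu_i(x)|$ and $|\nu_j(x)|$ are at least inverse polynomial. It returns $w_j/w_i$ to any prescribed inverse-polynomial relative error, by binary search on $|c_j|w_j/(|c_i|w_i)$.

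The next lemma finds an entire profile with an amortized constant number of these calls.

**Lemma 3.1 (Measurement).** *Fix an inverse polynomial $\eta$. Given a set $G$ of at most $n$ examples with a common heavy index $i$, a procedure $\mathsf{Measure}$ finds all their profiles to $\ell_1$ error $\eta$. Suppose it is called $N$ times, in varying bases, and $N'\le n$ examples ever belong to a basis. Then it uses $O(N+N')$ comparisons and primitive calls in total.*

*Proof.* Let $\eta'$ be a sufficiently small inverse polynomial. Across all calls, keep a forest on the examples. An edge $\{b,b'\}$ stores $f(b)/f(b')$ to relative error $\eta'$.

In a call, put $t_j=\sum_{x\in G}|c_j(x)/c_i(x)|$ and $v=\sum_jt_jb_j$. The numbers
$$p_j=t_jw_j/w_i=\sum_{x\in G}|\nu_j(x)/\nu_i(x)|\tag{2}$$
satisfy $p_i\ge1$ and $\sum_jp_j\le nQ$.

Let $U$ be the set of $j$ such that $t_j>0$ and $b_j$ is not connected to $b_i$. Stop if $U$ is empty or if a comparison certifies $\sum_{j\in U}p_j\le\eta'$. Otherwise, call $\mathsf{Heavy}$ on $v_U=\sum_{j\in U}t_jb_j$ to find $j\in U$ with $p_j\ge\eta'/Q$. Call $\mathsf{Ratio}(v,i,j)$, add the edge $\{b_i,b_j\}$, and repeat. Every iteration but the last adds a forest edge, which gives the cost bound.

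For $x\in G$, estimate $c_jw_j/(|c_i|w_i)$ by multiplying along the forest when $b_j$ is connected to $b_i$, and by $0$ otherwise. The true vector has $\ell_1$ norm in $[1,Q]$, and the error is $O(nQ\eta')$. Normalizing gives the profile. ∎

To measure a single example, we call $\mathsf{Heavy}$ and then $\mathsf{Measure}$.

### 3.2 Maintaining a Spanner

Fix a sample $S$ of size $n$, and put $R=4n^2$ and $M=4nR$. We maintain a set $T\subseteq S$, a basis $B\subseteq T$ of $\mathrm{span}(S)$, and a set of *parked* examples. Initially $T=B=B_0$, an arbitrary basis contained in $S$. There are three operations.

- $\mathsf{Insert}(x)$ adds an example to $T$.
- $\mathsf{Park}(x)$ parks an example that has been measured in the current basis and has $\|\alpha(x)\|_1\le M$.
- $\mathsf{Absorb}$ moves any set of parked examples into $T$.

Only $\mathsf{Insert}$ is needed for Theorem 1.1.

**Lemma 3.2 (Spanner Maintenance).** *A sequence of operations with $N_1\le n$ insertions and $N_2\le n$ absorptions can be implemented so that the following hold.*

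1. *After each operation, $B$ is an $R$-spanner of $T$.*
2. *Each basis, when adopted, lies in $T$ and is an $M$-spanner of $T$. Hence the current basis is always an $M^2$-spanner of $T$ and of the parked examples.*
3. *There are $O(N_1+kN_2)$ measurements of single examples, and $O(N_1+kN_2)$ examples enter the basis. All other work takes polynomial time and no queries.*

*Proof.* We keep an estimate $\widehat\alpha(x)$ for every example that is parked or in $T$. We show by induction that Items 1 and 2 hold and that all estimates have $\ell_1$ error at most $\xi=1/(4n^3)$. Matrix norms in this proof are $\ell_1\to\ell_1$ norms. By (1), whenever $\|\alpha(x)\|_1\le M$, a measurement gives $\alpha(x)$ to any prescribed inverse-polynomial error $\eta$. This provides the estimate for $\mathsf{Park}$.

**Changing the basis.** To pass from $B$ to $B'$, measure each element of $B\setminus B'$ in the basis $B'$. This gives the transition matrix to error $\eta$. Multiply all estimates by the approximate matrix, and reset the estimates of the members of $B'$ to unit vectors.

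A product of consecutive true transition matrices expresses an earlier basis in a later one, so it has norm at most $M$ by Item 2. Expand a product of at most $3n$ approximate matrices. Each term with $r$ error factors has norm at most $M^{r+1}\eta^r$. Thus every estimate has error at most
$$(M+\eta)\,M\big((1+M\eta)^{3n}-1\big)+M\eta .$$
This is at most $\xi$ for a suitable inverse polynomial $\eta$.

**Insertion.** Measure $x$ and choose $j$ with $|\nu_j(x)|\ge1/(2k)$. Add $x$ to $T$ and change the basis by replacing $b_j$ with $x$. With $\alpha=\alpha(x)$ in the old basis, the new coordinates of $b_j$ have $\ell_1$ norm at most
$$(1+\|\alpha\|_1)/|\alpha_j|\le4k.$$
So the new basis is an $M$-spanner of $T$.

**Repair.** After each insertion or absorption, run a local search on the known vectors $\{\widehat\alpha(x):x\in T\}$, starting from the standard basis. While some vector has a coordinate of absolute value greater than $n$ in the working basis, exchange it for the corresponding basis vector. Each exchange multiplies the absolute determinant by more than $n$. All the vectors have polynomial norm, so the search stops after $r=O(k)$ exchanges.

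Let $\widehat Y$ be the matrix of the selected estimates, and let $Y$ be the matrix of the corresponding true vectors. We have $\|\widehat Y^{-1}\widehat\alpha(x)\|_1\le n^2$ for all $x\in T$. The unit vectors are among the estimates, so $\|\widehat Y^{-1}\|\le n^2$ and
$$\|\widehat Y^{-1}Y-I\|\le n^2\xi=1/(4n).$$
It follows that $Y$ is invertible and that $\|Y^{-1}\alpha(x)\|_1\le R$ on $T$. If $r\ge1$, it also follows that
$$|\det Y|\ge n^r(1-1/(4n))^k\ge n^{r/2}.$$
Change to the selected basis. This takes at most $r$ measurements.

**Counting exchanges.** Consider
$$\Phi=\log\det\sum_{x\in T}\alpha(x)\alpha(x)^\top .$$
The matrix is at least $I$ because $B\subseteq T$. So $\Phi\ge0$, and initially $\Phi=0$. Before repair, an insertion raises $\Phi$ by at most
$$\log\big((1+\|\alpha\|_2^2)/\alpha_j^2\big)\le\log(8k^2).$$
An absorption raises it by $O(k\log n)$, since all vectors have norm at most $M^2$. A repair with $r$ exchanges lowers it by at least $r\log n$. Hence there are $O(N_1+kN_2)$ exchanges in total. ∎

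### 3.3 From a Spanner to a Hypothesis

**Proposition 3.3.** *Let $S_1,S_2,S_3$ be independent samples of size $n$. Let $B$ be an $R'$-spanner of $S_1$, where $R'$ is polynomial and $B$ is determined by $S_1$ and $f$. Suppose that heavy indices for all examples in $S_2\cap\mathrm{span}(B)$ have been found without using $S_3$. Then, with $O(d\log n)$ more queries and in polynomial time, one can construct $H\subseteq H^\star$ such that, for every $\lambda>0$,*
$$\mathcal D(H)\ge1-O\big((d+\lambda)/n\big)\quad\text{with probability at least }1-3e^{-\lambda}.$$

We will need a short list of scales for the signed sums of given integers.

**Lemma 3.4 (Few Scales, after [FT87]).** *Given $\tau\in\mathbb Z^N$, one can list in $\mathrm{poly}(N)$ operations a set $\Lambda$ of $\mathrm{poly}(N)$ positive integers with the following property. For every $b\in\{0,\pm1\}^N$ with $\langle b,\tau\rangle\ne0$, some $L\in\Lambda$ satisfies $L\le|\langle b,\tau\rangle|<2L$.*

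*Proof.* The simultaneous approximation algorithm of [LLL82] takes $a\in\mathbb Q^N$ and a rational $\xi\in(0,1)$. In polynomial time it finds $p\in\mathbb Z^N$ and an integer $1\le h\le2^{N(N+1)/4}\xi^{-N}$ with $\|ha-p\|_\infty\le\xi$.

Put $\tau^1=\tau$. While $\mu_r=\|\tau^r\|_\infty$ is nonzero, apply this algorithm with $\xi=1/(4N)$ to a $\mathrm{poly}(N)$-bit rounding of $\tau^r/\mu_r$. We obtain $h_r\le2^{\mathrm{poly}(N)}$ and $p^r$ with
$$\|h_r\tau^r/\mu_r-p^r\|_\infty\le1/(2N).$$
Put $\tau^{r+1}=\tau^r-\mu_rp^r/h_r$. Zero coordinates stay zero and a largest coordinate becomes zero, so there are at most $N$ rounds.

Given $b$, take the first $r$ with $\langle b,p^r\rangle\ne0$. Then $|\langle b,\tau\rangle|=|\langle b,\tau^r\rangle|$ lies in $[\mu_r/(2h_r),N\mu_r]$. Let $\Lambda$ consist of the numbers $1,2,4,\dots$ that lie in one of the intervals $[\mu_r/(4h_r),N\mu_r]$. ∎

*Proof of Proposition 3.3.* Let $P$ be a polynomially large integer, fixed in Step 4. In this proof, logarithms have base $\beta=(1+1/P)^P\in[2,e)$, so that $\beta^t$ is rational whenever $t$ is a multiple of $1/P$.

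Rescale the $b_j$ by distinct rational numbers in $[1,1+1/P)$. Profiles do not change. For $i\ne j$ and $t$ a multiple of $1/P$, a comparison of $w_i$ with $\beta^tw_j$ is now never exceptional.

We ignore the examples outside $\mathrm{span}(B)$ in Steps 1–3. Such points are not dominated by $S_1$, and Step 4 accounts for their mass. Put $u_j=\log w_j$. For $x=\sum_jc_jb_j$, let $i(x)$ be the least index maximizing $|\nu_i(x)|$. For $c_j\ne0$, put
$$\Delta_j(x)=\log\big|\nu_{i(x)}(x)/\nu_j(x)\big|\ge0 .$$

**Step 1: Finding a center.** We find $a\in\mathbb Z^k$ such that $z=u-a$ satisfies
$$|z_{i(x)}-z_j|\le\kappa_0\,(1+\Delta_j(x))\quad\text{for all }x\in S_2\text{ and all }j\text{ with }c_j(x)\ne0 .\tag{3}$$
Here $\kappa_0$ is a polynomial that does not depend on $P$.

Build a directed multigraph on $[k]$. For each $x\in S_2$ with known heavy index $i$, and each $j\ne i$ with $c_j\neq0$, add an arc $e=(i,j)$ with
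$$\tau_e=\Big\lfloor\log\frac{|c_j|}{Q|c_i|}\Big\rfloor,\qquad s_e=u_i-u_j-\tau_e .$$
The integer $\tau_e$ is known. The *slack* $s_e$ is unknown and satisfies
$$0\le s_e\le1+\log Q+\Delta_j(x).\tag{4}$$
One query compares $s_e$ with any integer. Apply Lemma 3.4 to the vector $(\tau_e)$, and set
$$\theta_0=16Q,\qquad\Theta=\{\theta_0\}\cup\{\lfloor L/(4k)\rfloor:L\in\Lambda,\ L\ge4k\theta_0\}.$$

We grow a forest, starting from singletons. On each component $Z$ we keep integers $\widehat u_i$ that estimate $u_i$ up to a common shift. Let $\mathrm{err}(Z)$ be the difference between the largest and smallest values of $u-\widehat u$ on $Z$.

When a component $Z$ is created, we give it an outgoing arc $e_Z$ and a *level* $\ell_Z$. If no arc leaves $Z$, its level is $\infty$. Otherwise, apply the direct implementation of $\mathsf{Heavy}$ to $\sum_jt_jb_j$, where $t_j$ is the maximum of $\beta^{\tau_e-\widehat u_i}$ over arcs $e=(i,j)$ leaving $Z$, or $0$ if there is none. Let $e_Z$ be the maximizing arc at the returned index. Since $\beta^{\tau_e-\widehat u_i}w_j=\beta^{u_i-\widehat u_i-s_e}$, we have
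$$s_{e_Z}\le s_e+\mathrm{err}(Z)+\log Q\quad\text{for every arc }e\text{ leaving }Z.\tag{5}$$
By binary search, find $\ell_Z\in\Theta\cup\{\infty\}$ such that $s_{e_Z}\le2\ell_Z$, and $s_{e_Z}\ge2\theta$ for all $\theta\in\Theta$ below $\ell_Z$.

While some level is finite, take a component $Z$ of least level and add $e_Z$ to the forest. Estimate $s_{e_Z}$ to within $\ell_Z/(8k)$ by binary search, and use this estimate to align $\widehat u$ on the two merged components. The other components keep their arcs and levels. There are fewer than $2k$ components overall, so this takes $O(k\log n)$ queries.

Finally, extend the forest arbitrarily to a spanning forest of the underlying graph. Choose integers $a_i$ with $a_i-a_j=\tau_e$ on every forest arc $e=(i,j)$.

*Claim. If $s_e\le\theta\in\Theta$, then the ends of $e$ are joined by a forest path whose arcs have slack at most $2\theta$.*

Indeed, as long as only levels at most $\theta$ have been used, every component has error at most $\theta/8$. If $e$ still leaves a component $Z$, then (5) gives $s_{e_Z}<2\theta$, and hence $\ell_Z\le\theta$. So no larger level is used before the ends of $e$ are joined. This proves the claim.

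For any arc $e=(i,j)$, put
$$C_e=a_i-a_j-\tau_e=s_e-(z_i-z_j).$$
This is a $\{0,\pm1\}$-combination of the $\tau$'s. Also, $z_i-z_j$ is a signed sum of the slacks on the forest path from $i$ to $j$.

Suppose that $|C_e|\ge8k\theta_0$. By Lemma 3.4, some $\theta\in\Theta$ lies in $[|C_e|/(16k),|C_e|/(4k)]$. If $s_e\le\theta$, the claim would give $|C_e|\le2k\theta\le|C_e|/2$, which is impossible. So in all cases $|C_e|\le16k\max\{s_e,\theta_0\}$, and therefore
$$|z_i-z_j|\le17k(s_e+\theta_0).$$
Apply this and (4) to the arcs from the heavy index of $x$ to $j$ and to $i(x)$. The triangle inequality gives (3).

**Step 2: The center generalizes.** This step is only analysis. Give each point $x$ the undirected edges $\{i(x),j\}$ of weight $1+\Delta_j(x)$, for $j\neq i(x)$ with $c_j\ne0$. Let $K(S)$ consist of the fewer than $k$ points that contribute an edge to the minimum spanning forest of the edges of $S$. Let $\mathrm{cov}(K(S))$ contain $x$ if the ends of each edge of $x$ are joined in this forest by a path of edges that are no heavier.

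These maps satisfy the hypotheses of Lemma 2.2, and they depend only on $B$ and $f$. Sum (3) along the paths. With probability at least $1-e^{-\lambda}$, all $x$ outside a set of mass $O((d+\lambda)/n)$ satisfy
$$|z_{i(x)}-z_j|\le\kappa\,(1+\Delta_j(x))\quad\text{whenever }c_j\ne0,\qquad\kappa=k\kappa_0 .\tag{6}$$

**Step 3: Locating the gaps.** Sort $z$ with $O(k\log k)$ comparisons, and renumber so that $z_1\le\dots\le z_k$. Let $\gamma_l=z_{l+1}-z_l$. For a point $x$ and indices $i,j$ with $c_i,c_j\ne0$, define
$$C_{ij}(x)=\log|c_i/c_j|+a_i-a_j .$$
Let $\sigma_{ij}(x)$ be the largest power of two not exceeding $1+|C_{ij}(x)|$. Let $\Gamma(x)$ be the union, over these values $\sigma$, of the multiples of $\sigma/P$ in $[0,\sigma P]$.

The grid $\{0\}\cup\bigcup_{x\in S_3}\Gamma(x)$ has polynomial size. With $O(k\log n)$ queries, place each $\gamma_l$ in a closed interval between consecutive grid points, allowing $\infty$ as an upper end. Adding these intervals gives certified bounds
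$$\mathrm{lo}_{ji}\le w_j/w_i\le\mathrm{hi}_{ji},\qquad\mathrm{lo}_{ii}=\mathrm{hi}_{ii}=1 .$$
The hypothesis $H$ consists of the points $x=\sum_jc_jb_j$ such that, for some $i$,
$$\sum_{j:\,c_j>0}c_j\,\mathrm{lo}_{ji}+\sum_{j:\,c_j<0}c_j\,\mathrm{hi}_{ji}\ \ge\ 0 .\tag{7}$$
The left side is at most $f(x)/w_i$, so $H\subseteq H^\star$ always.

For the analysis, compress $S_3$ to at most $2k$ examples: for each $l$, keep the examples that supply the nearest grid points strictly below and strictly above $\gamma_l$. Cover $x$ if $\Gamma(x)$ supplies no nearer such point. By Lemma 2.2, with probability at least $1-e^{-\lambda}$, all $x$ outside a set of mass $O((d+\lambda)/n)$ are covered. For a covered $x$, every $\sigma=\sigma_{ij}(x)$ and every $l$ satisfy the following.

- **(a)** If $\gamma_l<\sigma P$, both certified bounds on $\gamma_l$ are within $\sigma/P$ of it.
- **(b)** If $\gamma_l\ge\sigma P$, its certified lower bound is at least $\sigma(P-1)$.

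**Step 4: Coverage.** Set $\eta=1/(3k^2R')$ and $P=\lceil4k(\kappa+1)/\eta\rceil$. Let $x$ be dominated by $S_1$ and satisfy (6), (a), and (b). By Corollary 2.3 and Steps 2 and 3, it suffices to show that $x\in H$.

Put $i=i(x)$, and fix $j\ne i$ with $c_j\ne0$. Write $\Delta,C,\sigma$ for $\Delta_j(x),C_{ij}(x),\sigma_{ij}(x)$. Then
$$\Delta=C+z_i-z_j\ge0,\qquad|C|<2\sigma,\qquad\sigma\le(\kappa+1)(1+\Delta),$$
where the last inequality uses (6). We show that the $j$-th term of (7) differs from $c_jw_j/w_i$ by at most $3\eta|c_i|$.

*Case A: All gaps between $i$ and $j$ are below $\sigma P$.* By (a), the bounds on $u_j-u_i$ are off by at most $k\sigma/P\le\eta(1+\Delta)$. The error in the term, divided by $|c_i|$, is at most
$$\beta^{-\Delta}\big(\beta^{\eta(1+\Delta)}-1\big)\le\eta(1+\Delta)\beta^{(1-\Delta)/2}\le3\eta .$$

*Case B: Some gap between $i$ and $j$ is at least $\sigma P$.* Since $\sigma P>|C|$ and $\Delta\ge0$, we must have $z_i>z_j$. By (b), the certified lower bound on $C+z_i-z_j$ is at least $\sigma(P-3)$. So $|c_j|\,\mathrm{hi}_{ji}\le2^{3-P}|c_i|\le\eta|c_i|$, which bounds the error.

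Since $x$ is dominated by $S_1$, we have $\|\alpha(x)\|_1\le kR'$. Hence
$$f(x)/w_i\ge|c_i|/(kR')=3k\eta|c_i|.$$
This is at least the total error, so (7) holds.

**Running time.** Each step takes polynomially many operations. On rational inputs, every exponent of $\beta$ that the learner uses is a multiple of $1/P$, and its magnitude is polynomial in $n$ and the input length. So all numbers have polynomial bit length. ∎

### 3.4 Completing the Proof of Theorem 1.1

**A weak learner.** Take $n=Cd$ for a large constant $C$. Insert all of $S_1$ using Lemma 3.2, call $\mathsf{Heavy}$ on each example of $S_2\cap\mathrm{span}(B)$, and apply Proposition 3.3 with $\lambda=d+2$. With the direct implementations, this uses $b=3n$ examples and $O(d\log d)$ queries. The output lies in $H^\star$, and it covers half the mass with probability at least $1-e^{-d}$.

The running time is polynomial. On rational inputs, the estimates in Lemma 3.2 come from products of at most $3n$ matrices with entries of polynomial bit length, so they too have polynomial bit length.

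**Boosting.** Let $H$ be the union of the outputs so far, initially empty. In each round, draw examples until $b$ of them fall outside $H$, and run the weak learner on those. Stop when the example budget or the query budget is exhausted. It remains to bound the resources used until the uncovered mass $p$ is at most $\varepsilon$.

Say that a round is at level $j\ge0$ if it starts with $2^j\varepsilon<p\le2^{j+1}\varepsilon$. Let $N_j$ be the number of such rounds. A successful round leaves its level, so $\Pr[N_j>r]\le e^{-dr}$, conditionally on the history before that level. Summing this tail gives $\mathbb E\,e^{dN_j/4}\le e^d$. By Jensen's inequality, under the same conditioning,
$$\mathbb E\,e^{tdN_j/4}\le e^{td}\qquad(0\le t\le1).\tag{8}$$
Take $t=1$ and apply Markov's inequality. With probability at least $1-\delta/2$, the number of rounds is at most $4\lceil\log(1/\varepsilon)\rceil+4\ln(2/\delta)/d$. This gives the query bound.

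Given the retained examples, the waiting times between them are independent geometric variables. A geometric variable $G$ with parameter $p$ satisfies $\mathbb E\,e^{\mu G}\le e^{2\mu/p}$ for $0\le\mu\le p/2$. Take $\mu=\varepsilon d/(8b)=\Theta(\varepsilon)$. By (8), the total number $W$ of draws satisfies
$$\mathbb E\,e^{\mu W}\le\mathbb E\exp\Big(\sum_j2^{-j}dN_j/4\Big)\le e^{2d}.$$
So $W=O((d+\log(1/\delta))/\varepsilon)$ with probability at least $1-\delta/2$. ∎

## 4 Proofs of Remaining Results

### 4.1 Proof of Theorem 1.2 (Optimal Query Complexity)

We apply Proposition 3.3 once, with $n=\Theta((d+\log(1/\delta))/\varepsilon)$ and $\lambda=\ln(6/\delta)$. We must find the spanner and the heavy indices without spending a query on every example. Each of the three samples is drawn only when it is needed.

#### Searches of Constant Amortized Cost

Call a functional $g$ *consistent* if it is positive on the examples drawn and agrees with all answers so far. The learner is deterministic, so everything it has established about $f$ also holds for every consistent $g$.

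Suppose that the functionals positive on the examples are partitioned into finitely many *types*. A type is *alive* if it has a consistent member. An operation has *constant amortized cost* if it uses $O(1+\log(N/N'))$ queries, where $N$ and $N'$ count the live types before and after it. The type of $f$ never dies. So $r$ such operations use $O(r+\log(\text{number of types}))$ queries.

Call a vector *steady* if its profiles under any two consistent functionals of the same type are within $\ell_1$ distance $\zeta$. Here $\zeta$ is a sufficiently small inverse polynomial.

**Lemma 4.1 (Amortized Search).** *The following operations have constant amortized cost.*

1. $\mathsf{Ratio}$, *on a steady vector.*
2. $\mathsf{Group}$: *given at most $n$ steady vectors with positive weights, find an index $i$ and a subset $G$ carrying at least a $1/k$ fraction of the weight, such that $i$ is heavy for all of $G$.*

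*On a single vector, $\mathsf{Group}$ implements $\mathsf{Heavy}$.*

*Proof.* It suffices to give an attempt with $O(1)$ comparisons that either succeeds or kills a tenth of the live types. At the start of each attempt, choose a consistent representative of every live type.

*Item 1.* Let $\eta$ be the desired relative error, and let $\mu$ be the median of $w_j/w_i$ over the representatives. Compare the true ratio with $(1-\eta/2)\mu$ and $(1+\eta/2)\mu$. If it is certified to lie between them, return $\mu$. Otherwise, by steadiness, half the types die.

*Item 2.* Put $\rho=1/(100k)$. For a vector $x$, let $F_j=\sum_{l\le j}|\nu_l(x)|$ for $0\le j\le k$. A uniform $\theta\in[0,1]$ is within $2\rho$ of some $F_j$ with probability at most $4\rho k=0.04$. So we can fix $\theta$ such that, for at least $96\%$ of the representatives, no $F_j$ is within $2\rho$ of $\theta$. Each of these representatives has an index $j$ with $F_{j-1}<\theta<F_j$. Let $i_x$ be the median of these indices.

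Suppose that, for some $x$, more than a tenth of the representatives have $|\nu_{i_x}(x)|<\rho$. Test whether $F_{i_x-1}\le\theta-\rho$ and whether $F_{i_x}\ge\theta+\rho$. If either test fails, at least $48\%$ of the types die. If both pass, then $|\nu_{i_x}(x)|\ge2\rho$ is certified, and the types whose representatives have $|\nu_{i_x}(x)|<\rho$ die.

Otherwise, choose $i$ such that $G=\{x:i_x=i\}$ carries at least a $1/k$ fraction of the weight. Write $G=\{x_1,\dots,x_s\}$, and put
$$\psi_l=\sum_{r\le l}\frac1{|\nu_i(x_r)|},\qquad t_l=\frac{3l}{\rho}.$$
Each $\psi_l$ equals $f(v)/f(b_i)$ for a known nonnegative combination $v$, so one query compares it with a threshold. By steadiness, if $\psi_l\le Q$ for one consistent member of a type, then $\psi_l$ differs by less than $1/2$ for every other consistent member.

Let $l$ be the largest index such that at least half the representatives have $\psi_l\le t_l$. The index $1$ has this property. Compare $\psi_l$ with $t_l+1$.

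- If $\psi_l\ge t_l+1$, half the types die.
- If $\psi_l\le t_l+1$ and $l=s$, then $i$ is heavy for all of $G$, because $t_s+1<Q$.
- If $\psi_l\le t_l+1$ and $l<s$, the representative of each surviving type has $\psi_l\le t_l+2$. It therefore has $|\nu_i(x_{l+1})|<\rho$ or $\psi_{l+1}\le t_{l+1}$. These two cases account for less than $1/10+1/2$ of the types. ∎

The calls inside $\mathsf{Measure}$ are on the vectors $v$ and $v_U$. Their profiles are obtained by normalizing (2), or its restriction to $U$. At the time of each call, all denominators are at least inverse polynomial for every consistent functional. So $v$ and $v_U$ are steady whenever the measured examples are steady with a smaller inverse-polynomial tolerance.

#### One Family of Types for All Bases

Write $S_1=(x_1,\dots,x_n)$, and let $S^s=B_0\cup\{x_1,\dots,x_s\}$ for $0\le s\le n$. For a functional $g$ positive on $S_1$, put $y_x=x/g(x)$. For $x\in S_1$, let $\mu^s(x)$ be the vector of least Euclidean norm with $y_x=\sum_{v\in S^s}\mu^s_v(x)\,y_v$. In coordinates on $\mathrm{span}(S_1)$,
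$$\mu^s_v(x)=y_v^\top\Big(\sum_{v'\in S^s}y_{v'}y_{v'}^\top\Big)^{-1}y_x .$$

Fix an inverse polynomial $\zeta_0$. The *type* of $g$ records the signs of
$$\mu^s_v(x)-t\qquad\text{and}\qquad\mu^s_v(x)/\|\mu^s(x)\|_2-t$$
for all $s,v,x$ and all multiples $t$ of $\zeta_0$ in $[-1,1]$.

After clearing denominators and squaring, the type is determined by the signs of polynomially many polynomials of polynomial degree in the $d+1$ coefficients of $g$. A family of $N\ge r$ polynomials of degree at most $h$ in $r$ variables has $(O(Nh/r))^r$ sign patterns [War68, PR93]. So there are $n^{O(d)}$ types.

**Lemma 4.2 (Types Determine Profiles).** *Let $g,g'$ have the same type. Suppose that $B\subseteq S^s$ is an $M^2$-spanner of $S^s$ under both. Then the two profiles of every $x\in S_1$ in the basis $B$ differ by at most $\mathrm{poly}(n)\,\zeta_0$.*

*Proof.* Primes refer to $g'$, and we drop the superscript $s$ on $\mu$. Let $A$ be the matrix with columns $\alpha(v)$ for $v\in S^s$. Let $N$ be the matrix with columns $\mu(b_j)$. The least-norm representation is linear in the represented vector, so
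$$\alpha(x)=A\mu(x),\qquad\mu(x)=N\alpha(x),\qquad AN=I .$$
The matrices $A,A'$ have polynomial norm. The columns of $N,N'$ have norm at most $1$, so their entries differ by at most $\zeta_0$.

Divide $\alpha(x)$ and $\mu(x)$ by $\|\mu(x)\|_2$ to obtain $\widetilde\alpha$ and $\widetilde\mu$. The entries of $\widetilde\mu,\widetilde\mu'$ differ by at most $\zeta_0$, and $\|\widetilde\alpha'\|_2\le\|A'\|_2$. Hence
$$\widetilde\alpha-\widetilde\alpha'=A\big(\widetilde\mu-\widetilde\mu'+(N'-N)\widetilde\alpha'\big)$$
has norm at most $\mathrm{poly}(n)\,\zeta_0$.

Since $B\subseteq S^s$, the vector $\alpha(x)$ is itself a representation of $y_x$ over $S^s$. Thus $\|\widetilde\alpha\|_2\ge1$, and likewise $\|\widetilde\alpha'\|_2\ge1$. Normalizing in $\ell_1$ gives the claim. ∎

#### Finding the Spanner

Initially all examples outside $B_0$ are *pending*. We run stages $t=0,\dots,\lfloor\log n\rfloor$, with $T=S^{2^t-1}$ at the start of stage $t$. In that stage, a pending example $x_p$ has weight $(2^t/p)^2$.

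1. Repeat the following up to $3k$ times. Apply $\mathsf{Group}$ to the pending examples not yet measured in this stage. Measure the resulting set, to error at most $1/(4nR)$ and as accurately as Lemma 3.2 requires. Park each member whose estimated value of $\sum_j\nu_j$ is at least $1/(2nR)$.
2. Insert the remaining pending examples of index less than $2^{t+1}$, in increasing order.
3. Absorb the parked examples of index less than $2^{t+1}$.

An example stops being pending once it is parked or inserted. By (1), an example parked in Step 1 has $\|\alpha\|_1\le4nR=M$, as required. At the end, $B$ is an $R$-spanner of $S_1$.

Whenever a query is made, there is an $s$ such that $B\subseteq S^s$ and every member of $S^s$ is parked or in $T$. By Lemma 3.2, $B$ is then an $M^2$-spanner of $S^s$ under every consistent functional. By Lemma 4.2, all examples are steady, with any inverse-polynomial tolerance we need, once $\zeta_0$ is small enough. So every search has constant amortized cost.

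It remains to count the insertions. Let $W_t$ be the pending weight at the start of stage $t$, and put
$$V_t=\sum_{p=2^t}^n(2^t/p)^2\cdot\mathbf 1\{x_p\text{ is not dominated by }\{x_1,\dots,x_{2^t-1}\}\}.$$
A dominated example has $\|\alpha\|_1\le nR$, so it is parked if it is measured. The weight left unmeasured is at most $e^{-3}W_t$. Thus the pending weight after Step 1 is at most $W_t/8+V_t$.

Each inserted example has weight at least $1/4$, and weights grow by a factor of $4$ between stages. So both the number of insertions in stage $t$ and $W_{t+1}$ are at most $W_t/2+4V_t$. Since $W_0<2$, there are $O(1+\sum_tV_t)$ insertions in total.

Let $\pi_t$ be the mass not dominated by the first $2^t-1$ examples. By Corollary 2.3, there is a constant $C\ge1$ with $\Pr[2^t\pi_t>C(d+\lambda)]\le e^{-\lambda}$ for all $\lambda>0$. Given those examples, $V_t$ is a sum of independent variables in $[0,1]$ with total mean at most $2^{t+1}\pi_t$. For $c=1/(8C)$, this yields
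$$\mathbb E\,e^{cV_t}\le\mathbb E\,e^{4c\,2^t\pi_t}\le2e^{d/2}.$$
By convexity, the same bound holds for the average of the $V_t$. Hence, with probability at least $1-\delta/2$,
$$\sum_tV_t=O\big((d+\log(1/\delta))\log n\big).$$

There are $O(k\log n)$ group measurements and $O(\log n)$ absorptions. By Lemmas 3.1 and 3.2, the number of comparisons and searches is $O((d+\log(1/\delta))\log n)$. The amortization adds $O(d\log n)$ queries. If this budget is exceeded, the learner stops and outputs the empty set.

#### Finding the Heavy Indices

Now $B$ is fixed. Draw $S_2$, and define new types by the signs of $|\nu_j(x)|-t$, for $x\in S_2\cap\mathrm{span}(B)$ and multiples $t\in[0,1]$ of $\zeta/k$. These are signs of linear functions of $g$. So there are $n^{O(d)}$ types, and all these examples are steady.

Apply $\mathsf{Group}$ with unit weights to the examples that do not yet have a heavy index. Each call handles at least a $1/k$ fraction of them, so $O(k\log n)$ calls and $O(d\log n)$ queries suffice. Proposition 3.3 completes the proof. ∎

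### 4.2 Proof of Theorem 1.3 (Lower Bounds)

In this subsection, points have their usual coordinates in $\mathbb R^d$.

*Proof of Item 1.* Draw $t$ uniformly from $[1,2]^d$, and let $H^\star=\{x:\sum_jx_j/t_j\le1\}$. Put mass $4\varepsilon/d$ on each boundary point $t_je_j$, and the remaining mass on the origin.

Condition on the learner's coins and on the indices of the sampled points. Suppose that $j$ was not sampled, and condition also on the other coordinates of $t$. As $t_j$ varies, there are at most $2^q$ possible outputs. An output $H\subseteq H^\star$ that contains $t_je_j$ must satisfy $t_j=\max\{s:se_j\in H\}$, which has probability zero.

So, almost surely, success requires sampling at least $3d/4$ of the boundary points. Markov's inequality gives $1/2\le4\varepsilon m/(3d/4)$. The event that none is sampled gives $(1-4\varepsilon)^m\le\delta$. Together these prove the bound. ∎

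*Proof of Item 2.* Let $r=\lfloor d/2\rfloor$ and $N\ge\max\{4m,1/\varepsilon\}$. Inscribe a regular $N$-gon in the unit circle of each of $r$ orthogonal coordinate planes. Choose a uniformly random vertex $v_j$ of each polygon, and let
$$H^\star=\{x:\langle v_1+\dots+v_r,x\rangle\le\cos(2\pi/N)\}.$$
Among the $rN$ vertices, this halfspace excludes exactly $v_1,\dots,v_r$. Let $\mathcal D$ be uniform on the others.

The sample is within total variation distance $m/N\le1/4$ of a uniform sample from all the vertices, which is independent of the target. On the latter sample, the learner succeeds with probability at least $1/4$. Fix that sample and the coins, leaving at most $2^q$ outputs.

An output that succeeds for some target omits at most $\varepsilon rN+r\le2\varepsilon rN$ vertices. It can succeed for $(v_1,\dots,v_r)$ only if it omits every $v_j$. By the inequality of arithmetic and geometric means, this holds for at most a $(2\varepsilon)^r$ fraction of the targets. Hence $2^q(2\varepsilon)^r\ge1/4$, which gives the bound. ∎

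*Proof of Item 3.* Let $w$ be uniform on the unit sphere, and let $H^\star=\{x:\langle w,x\rangle\ge0\}$. Let $\mathcal D$ be the standard Gaussian conditioned on $H^\star$. Generate the examples as $\mathrm{sign}(\langle w,G_i\rangle)\,G_i$, for independent standard Gaussians $G_1,\dots,G_m$. Fix the $G_i$ and the coins. By Sauer's lemma, there are at most $(em/d)^d2^q$ outputs as $w$ varies.

Fix an output $H$, and let $W$ be the set of unit vectors for which it succeeds. Suppose that $w_0\in W$. Then $H$ has Gaussian measure at least $1/4$. The function
$$F(x)=\sup_{w\in W}\langle w_0-w,x\rangle$$
is $2$-Lipschitz. It is at most $2$ on $H\cap\{\langle w_0,x\rangle\le2\}$, a set of Gaussian measure at least $1/5$. Gaussian concentration therefore gives $\mathbb E\,F(G)=O(1)$. That is, $W$ has Gaussian width $O(1)$.

Sudakov's inequality says that a set of Gaussian width $\omega$ can be covered by $\exp(O(\omega^2/s^2))$ balls of radius $s$ [Ver18]. Take $s=d^{-1/2}$. Each ball of this radius covers at most a $2^{O(d)}d^{-d/2}$ fraction of the sphere. So $W$ also has measure at most $2^{O(d)}d^{-d/2}$. Summing over the outputs gives
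$$\tfrac12\le(em/d)^d\cdot2^q\cdot2^{O(d)}d^{-d/2},$$
which rearranges to the claim. ∎

### 4.3 Proof of Corollary 1.4 (The Cost of Learning a Halfspace)

For $\delta\ge2^{-d}$, Theorem 1.2 gives $m=O(d/\varepsilon)$ and $q=O(d\log(d/\varepsilon))=O(d\log d+d/\varepsilon)$. Item 1 of Theorem 1.3 matches the sample bound.

Suppose that $m=O(d^{5/4}/\varepsilon)$. If $\varepsilon\le d^{-1/8}$, or if $d$ is bounded, Item 2 gives $q=\Omega(d\log(d/\varepsilon))$. Otherwise $m=O(d^{11/8})$, and Item 3 gives $q=\Omega(d\log d)=\Omega(d\log(d/\varepsilon))$.

Finally, for large $d$, Item 3 shows that every learner has $m\ge d^{5/4}$ or $q=\Omega(d\log d)$. With Item 1, this gives $m+q=\Omega(d/\varepsilon+d\log d)$. ∎

## References

- [AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- [BHMZ20] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
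- [BKMS21] M. Braverman, G. Kol, S. Moran, and R. R. Saxena. Near optimal distributed learning of halfspaces for two parties. *COLT*, 2021. See also arXiv:1909.03547.
- [Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- [CZ22] T. M. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *SODA*, 2022.
- [DTK23] I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.
- [EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Inf. Comput.*, 1989.
- [ER90] B. Eisenberg and R. L. Rivest. On the sample complexity of PAC-learning using random and chosen examples. *COLT*, 1990.
- [Fre76] M. L. Fredman. How good is the information theory bound in sorting? *Theor. Comput. Sci.*, 1976.
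- [FT87] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.
- [HKLM20] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. *FOCS*, 2020.
- [HMVZ26] S. Hanneke, A. Mehrotra, G. Velegkas, and M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.
- [KKT95] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 1995.
- [KMT93] S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 1993.
- [LLL82] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.
- [Nat87] B. K. Natarajan. On learning Boolean functions. *STOC*, 1987.
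- [PR93] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- [Val84] L. G. Valiant. A theory of the learnable. *Commun. ACM*, 1984.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
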